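# Distances Versus Coordinates in Conformal Manifold Learning: Sharp Bounds in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem stated by de Silva and Tenenbaum for C-Isomap concerns $N$ points drawn uniformly from a bounded convex region and observed through a $C^2$ conformal embedding. It gives no rate. We bound the sample size in every dimension for a boundary-corrected algorithm, and we find the best possible accuracy for planar regions of unit area under fixed regularity bounds. In the plane, recovering all distances within a factor $1\pm\lambda$ with probability $1-\mu$ takes of order $\lambda^{-4}\log(1/\lambda\mu)$ points. The coordinates can be recovered much faster: the minimax value of the largest error is $(1+o(1))\log N/(4\sqrt{\pi N})$.

## 1 Introduction

This paper is about the accuracy with which a conformal embedding can be inverted from data. Hidden points $y_1,\dots,y_N$ are drawn uniformly from an unknown convex region $Y\subset\mathbf R^d$, and we observe $x_i=f(y_i)\in\mathbf R^D$. The unknown map $f$ preserves angles and stretches lengths by a variable factor $s(y)$. A standard example is the "fishbowl", a disk mapped stereographically into a sphere.

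The isometric case $s\equiv1$ is well studied. Isomap [1] was analysed in [2], and minimax rates for geodesic distances are given in [3,4]. For variable $s$, de Silva and Tenenbaum [5] proposed C-Isomap, which reads $s$ from the density of the data. Their main theorem asserts that, for large enough $N$, all recovered distances lie within a factor $1\pm\lambda$ of the truth with probability $1-\mu$. They give no sample size.

Later work on the conformal case includes the invariant kernels of Berry and Sauer [6] and, closest to our problem, the bounds of Taupin [7] for shortest paths in a conformally weighted graph. When the weight is unknown, those bounds inherit the uniform error of its estimate. In a different statistical model, Anderes and Stein [8] and Anderes and Chatterjee [9] recover a planar deformation by finding its conformal structure first and the remaining holomorphic map second. We borrow this division of the problem. We know of no earlier lower bound for the planar model of [5], which covers all the experiments in that paper.

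We prove three results. They assume noiseless uniform sampling, a convex region of unit volume, and known bounds on its diameter and on the regularity of $f$.

1. In every dimension, C-Isomap with a boundary correction achieves the guarantee of [5] with an explicit sample size. For $d=2$ this is of order $\lambda^{-4}\log(1/\lambda\mu)$.
2. For $d=2$ that order is optimal. In particular, no method can guarantee all distance ratios to better than order $(\log N/N)^{1/4}$.
3. For $d=2$ a further correction nevertheless locates *every* hidden point, up to a common isometry, within $(1+o(1))\log N/(4\sqrt{\pi N})$. No method achieves a smaller constant.

The third is the main result. It doubles the exponent available from any bound on all distance ratios, and it allows $Y$ to have corners.

Section 2 treats distances and Section 3 treats coordinates. Each gives an algorithm, followed by planar examples on which no method does better.

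## 2 Recovering distances

### 2.1 The model

For $L\ge2$, let $\mathcal C(d,L)$ be the class of pairs $(Y,f)$ of the following kind. The set $Y\subset\mathbf R^d$ is compact and convex, with volume 1 and diameter at most $L$. The map $f:Y\to\mathbf R^D$ is $C^2$, and

$$Df^TDf=s^2I,\qquad \|D^2f\|\le L,\qquad L^{-1}|y-y'|\le|f(y)-f(y')|\le L|y-y'|.$$

The volume condition fixes the scale of $Y$, which cannot be observed. After rescaling, every $C^2$ conformal embedding of a convex body lies in some $\mathcal C(d,L)$. The $y_i$ are independent and uniform in $Y$. Algorithms may use $d$ and $L$. In this section the constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $L$.

The *depth* of a point in a convex set is its distance from the complement. The region $Y$ contains a ball $B(y_*,\rho)$ with $\rho=\rho(d,L)>0$. By convexity,

$$B\big(y+a(y_*-y),\,a\rho\big)\subset Y\qquad(y\in Y,\ 0\le a\le1).\tag{1}$$

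The factor $s$ is $L$-Lipschitz with values in $[1/L,L]$, and Taylor's formula gives

$$|f(y')-f(y)|=s(y)\,|y'-y|\,\big(1+O(|y'-y|)\big).\tag{2}$$

### 2.2 C-Isomap with a boundary correction

Beside a flat piece of $\partial Y$, half of each small ball is empty. A density read directly from the neighbours of a point is then wrong by a constant factor, however large $N$ is. The same effect is known to bias distances in nearest-neighbour graphs [10]. Since the boundary can only lower a count, we take a local maximum of the counts.

Let $v_d$ be the volume of the unit ball, and put

$$\kappa=\max(d+2,\,3d/2),\qquad r=\big(\log(N/\mu)/N\big)^{1/\kappa}.$$

The algorithm is as follows.

1. Let $k_j$ be the number of other data points within distance $r$ of $x_j$.
2. Let $p_i$ be the largest value of $k_j/((N-1)v_dr^d)$ over all $j$ with $|x_j-x_i|\le3L^3r/\rho$.
3. Join $x_i$ to $x_j$ when $|x_i-x_j|\le r$, with weight $|x_i-x_j|(p_ip_j)^{1/(2d)}$. Return the shortest-path distances.

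**Theorem 1.** *Let $(Y,f)\in\mathcal C(d,L)$ and $0<\lambda,\mu\le1/2$. If $N\ge C\lambda^{-\kappa}\log(1/\lambda\mu)$, then with probability at least $1-\mu$ all pairs satisfy*

$$1-\lambda\le\frac{\text{recovered distance}}{\text{original distance}}\le1+\lambda .$$

The path argument in the proof is that of [2], with the quadratic refinement found in [7,11].

*Proof.* The hypothesis makes $r/\lambda$ as small as we wish. Put $\varepsilon=C'r^{\kappa/d}$ for a large constant $C'$, so that $(\varepsilon/r)^2=O(r)$. We show that with probability at least $1-\mu$,

$$\{y_i\}\text{ is }\varepsilon\text{-dense in }Y,\qquad p_i=s(y_i)^{-d}(1+O(r)),\qquad\text{all ratios are }1+O(r).\tag{3}$$

By (1), a ball of radius $\varepsilon/2$ centred in $Y$ has probability at least $c\varepsilon^d$. A union bound over an $\varepsilon/2$-net gives the first claim with probability at least $1-\mu/2$.

By (2), the set $\{y\in Y:|f(y)-x_j|\le r\}$ lies between the intersections of $Y$ with the two balls $B(y_j,(1\pm Cr)r/s(y_j))$. Given $y_j$, the normalised count in Stage 2 therefore has mean at most $s(y_j)^{-d}+O(r)$. If $y_j$ has depth at least $Lr$, its mean equals $s(y_j)^{-d}+O(r)$. By Bernstein's inequality, with probability at least $1-\mu/2$ all normalised counts are within $O(r^{(\kappa-d)/2})=O(r)$ of their means. Taking $a=2Lr/\rho$ in (1) and using $\varepsilon$-density shows that Stage 2 always examines a point of depth at least $Lr$. Since $s$ is Lipschitz, the second claim follows.

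Every edge now has weight $|y_i-y_j|(1+O(r))$. The triangle inequality gives the lower bound on the ratios. For the upper bound, note that pairs with $|y_i-y_j|\le r/L$ are adjacent. For any other pair, cut $[y_i,y_j]$ into equal pieces of length between $r/(4L)$ and $r/(2L)$, and move each interior node to a sample point within $\varepsilon$. This gives a path in the graph. The components of its steps along the segment are at least $r/(8L)$ and sum to $|y_i-y_j|$. The transverse components are at most $2\varepsilon$. Its length in $Y$ is therefore $|y_i-y_j|(1+O(\varepsilon^2/r^2))$. ∎

### 2.3 Examples which force the sample size

From now on $d=2$ and $\mathbf R^2=\mathbf C$. Let $\mathbf D$ be the closed unit disk and $dA$ its uniform probability measure. Suppose $H$ is holomorphic near $\mathbf D$, with $|H|,|H'|\le c_0$ on $\mathbf D$ for a small absolute constant $c_0$. Define

$$Z_H=\int e^{2\operatorname{Re}H}dA,\qquad \Psi_H(z)=(\pi Z_H)^{-1/2}\int_0^ze^{H(w)}dw .$$

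Then $\operatorname{Re}(1+z\Psi_H''/\Psi_H')=\operatorname{Re}(1+zH')>0$. This is the classical criterion for $\Psi_H$ to be injective with convex image [12]. The image $Y_H$ has area 1. All difference quotients of $\Psi_H$ are $\pi^{-1/2}(1+O(c_0))$, and $\Psi_H''=O(c_0)$. Hence $(Y_H,\Psi_H^{-1})\in\mathcal C(2,2)$.

In these examples the observed surface is always the disk $\mathbf D\subset\mathbf R^D$. The data have density $e^{2\operatorname{Re}H}/Z_H$ with respect to $dA$, and $y_i=\Psi_H(x_i)$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le c$, $0<\mu\le1/4$ and*

$$\lambda^{-3}\le N\le c\lambda^{-4}\log(1/\lambda\mu).$$

*For every method there is a pair in $\mathcal C(2,2)$ on which the inequalities of Theorem 1 fail with probability greater than $\mu$. This holds even if the recovered distances may be rescaled by any common factor.*

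*Proof.* Put $a=100\lambda$, $h=2a/c_0$ and $M=\lfloor1/(2h)\rfloor$. Take equally spaced points $\zeta_1,\dots,\zeta_M$ on the unit circle; they are at least $8h$ apart. Set

$$H_0=0,\qquad H_j(z)=\frac{ah^2}{(1+h-z\bar\zeta_j)^2}.$$

Then $|H_j|\le a$, $|H_j'|\le c_0$ and $\int|H_j|^2dA\le a^2h^2$. Let $\mathbf P_j$ be the law of the data under $H_j$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence gives

$$\mathrm{KL}(\mathbf P_j\|\mathbf P_0)\le CN\lambda^4 .$$

Let $U_0=B(0,h/10)$ and $U_j=\mathbf D\cap B(\zeta_j,h/10)$. For $j\ge1$ we have $|H_j-a|\le a/4$ on $U_j$, and $|H_j|\le a/36$ on every other $U_l$. Since $N\ge\lambda^{-3}$, under each $\mathbf P_j$ there is probability at least $3/4$ that every $U_l$ contains two data points.

On that event take the first two points $x,x'$ in $U_l$, and let $S_l$ be the logarithm of the ratio of their recovered distance to $|x-x'|$. For the true distance, this logarithm equals $-\frac12\log(\pi Z_H)$, plus the mean of $\operatorname{Re}H$ on $[x,x']$, plus $O(a^2)$. If the method succeeds, each difference $S_l-S_0$ is within $3\lambda$ of its true value.

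Let $A_j$ be the event that all $S_l$ are defined and $j$ is the only index with $S_j-S_0>a/2$. These events are disjoint. Suppose the method always succeeds with probability at least $1-\mu$. Then $\mathbf P_j(A_j)\ge1/2$ for all $j\ge1$, while $\mathbf P_0(\bigcup_jA_j)\le\mu$. Some $j$ has $\mathbf P_0(A_j)\le\mu/M$, and the data-processing inequality gives

$$CN\lambda^4\ge\tfrac12\log(M/\mu)-\log2 .$$

Since $M$ is of order $1/\lambda$, this is impossible when $c$ is small. ∎

## 3 Recovering coordinates

The perturbations in Theorem 2 change some short distances by a fraction of order $\lambda$. However, they are concentrated in regions of size $O(\lambda)$, and they move the hidden points by only $O(\lambda^2)$. This leaves room for a much better estimate of the coordinates. Write

$$\Delta_N=\frac{\log N}{4\sqrt{\pi N}} .$$

**Theorem 3.** *Fix $L\ge2$ and $0<\theta<1$.*

*(a) The algorithm of Sections 3.1–3.3, with its parameter $\delta$ small enough in terms of $\theta$, returns points $\hat y_i$ such that, for some isometry $S$ of the plane,*

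$$\max_{i\le N}|S\hat y_i-y_i|\le(1+\theta)\Delta_N .$$

*This holds with probability tending to 1, uniformly over $\mathcal C(2,L)$.*

*(b) For every method there are pairs $(Y_N,f_N)\in\mathcal C(2,2)$ for which, with probability tending to 1, every affine map $S$ satisfies*

$$\max_{i\le N}|S\hat y_i-y_i|>(1-\theta)\Delta_N .$$

By (a), all distances are recovered with additive error at most $2(1+\theta)\Delta_N$. At fixed confidence, pairs at least a fixed distance apart thus need only $O(\lambda^{-2}\log^2(1/\lambda))$ points for relative error $\lambda$.

The algorithm follows the pattern of Le Cam's one-step estimators [13]. A small fraction of the data gives a chart which distorts lengths by $O(t)$ and angles by only $O(t^2)$, where $t$ is about $N^{-1/4}$. The remaining data correct this chart linearly.

Fix $0<\delta\le1/10$, and put

$$m=\lfloor\delta N\rfloor,\qquad t=(2\log m/m)^{1/4}.$$

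Then $t^2=o(\Delta_N)$, so errors of order $t^2$ are negligible. Constants may now depend on $L$ and $\delta$, and $N$ is large. The constants $C_1,C_2,\dots$ are chosen in order, each sufficiently large. A complex number also denotes the linear map of multiplication by it, and $\langle\cdot,\cdot\rangle$ is the real inner product.

### 3.1 An almost conformal chart

Run the algorithm of Section 2.2 on $x_1,\dots,x_m$ with $\mu=1/m$. Then $r=t$, and $\varepsilon$ is a constant multiple of $t^2$. Until the end of Section 3.3 we condition on these $m$ points and assume (3), which has probability at least $1-1/m$. The chart is built from these points in four stages.

1. *Rough positions.* Choose the three points whose triangle has the largest Gram determinant, as computed from the recovered distances. Place them in the plane with those side lengths. Place every other point by solving the two linear equations for the differences of its squared distances to them. Call the results $z_i$. This is Landmark MDS [5] with three landmarks.

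2. *Frames.* For a radius $u$, choose $x_j,x_l\in B(x_i,u)$ spanning the largest triangle with $x_i$. Form the two-column matrices $X_u=(x_j-x_i,\ x_l-x_i)$ and $Z_u=(z_j-z_i,\ z_l-z_i)$. Let $Q$ be a $2\times D$ matrix whose rows are an orthonormal basis of the column space of $X_{C_1t^2}$. Let $W$ be the orthogonal polar factor of $Z_{\sqrt t}(QX_{\sqrt t})^{-1}$. Put $P_i=p_i^{1/2}WQ$.

3. *A convex program.* Put $h=L\varepsilon$, and retain a maximal $h$-separated subset of the $x_i$. For the retained indices find $w_i,a_i\in\mathbf C$ with
$$|a_i|\le1+C_2t,\qquad\operatorname{Re}a_i\ge1-C_2t,$$
such that, whenever $|x_i-x_j|\le6h$,
$$\|a_iP_i-a_jP_j\|\le C_2t^2,\qquad|w_j-w_i-a_iP_i(x_j-x_i)|\le C_2t^4 .$$

4. *Gluing.* As in Whitney's extension construction, put $g=\sum\chi_ig_i$ over the retained indices. Here $g_i(x)=w_i+a_iP_i(x-x_i)$, and the $\chi_i(x)$ are proportional to $(3h-|x-x_i|)_+$ and sum to 1.

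**Lemma 1.** *The program is feasible. After moving $Y$ by an isometry, $\varphi=g\circ f$ extends to a bi-Lipschitz homeomorphism of the plane, with inverse $z\mapsto z+F(z)$ and $|F|=O(t)$. On $\Omega=\varphi(Y)$ the following hold.*

*(a) Almost everywhere, $J:=\det(I+DF)=1+O(t)$ and $DF=\gamma+O(t^2)$, where $\gamma$ is a complex function with $\|\gamma\|_{L^6(\Omega)}=O(t)$.*

*(b) $|\langle F(z)-F(z'),z-z'\rangle|\le Ct|z-z'|^2$.*

*(c) $|F(z)-F(z')|\le Ct|z-z'|^{1/(1+\delta)}$.*

We use Korn's inequality for John domains [14], in the following form. For $1<q<\infty$ and $v\in W^{1,q}(Y;\mathbf R^2)$, there is a constant skew-symmetric matrix $A$ with $\|Dv-A\|_q\le C\|Dv+Dv^T\|_q$. By (1), the constant depends only on $q$ and $L$.

*Proof.* The recovered squared distances have error $O(t)$, and some sample triangle has area at least $c$. The chosen triangle is therefore uniformly nondegenerate, and the positions in Stage 1 are Lipschitz functions of the squared distances. After moving $Y$ we have $z_i=y_i+O(t)$.

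In Stage 2, let $U_u=(y_j-y_i,\ y_l-y_i)$, $s=s(y_i)$ and $M=Df(y_i)/s$. The columns of $M$ are orthonormal, and

$$X_u=sMU_u+O(u^2).$$

For both radii, (1) and $\varepsilon$-density provide a competing triangle of area at least $cu^2$. Hence both singular values of $X_u$, and of $U_u$, are of order $u$.

Taking $u=C_1t^2$ gives $M=Q^TQM+O(t^2)$. Thus $Q=\Theta M^T+O(t^2)$ for some orthogonal $2\times2$ matrix $\Theta$. Taking $u=\sqrt t$ gives $Z_u=U_u+O(t)$ and $QX_u=s\Theta U_u+O(t)$, so $W=\Theta^{-1}+O(\sqrt t)$. Thus $W\Theta$ is a rotation through an angle $O(\sqrt t)$. Writing $Df^+=Df^T/s^2$ for the left inverse of $Df$, we obtain from (3)

$$P_i=\omega_i\,Df^+(y_i)+O(t^2),\qquad|\omega_i|=1+O(t),\quad\arg\omega_i=O(\sqrt t).$$

Since $Df^+$ is Lipschitz, the choice $w_i=y_i$, $a_i=1/\omega_i$ is feasible.

Now take any feasible solution. Every point of $f(Y)$ is within $2h$ of a retained point. By packing in $Y$, it is within $3h$ of only boundedly many. So $\sum_j|\nabla(\chi_j\circ f)|=O(t^{-2})$. Where $\chi_i$ and $\chi_j$ are both positive, the constraints give $g_j-g_i=O(t^4)$ and $Dg_j-Dg_i=O(t^2)$. Differentiating $g=g_i+\sum_j\chi_j(g_j-g_i)$ along $f$ gives $D\varphi=a_i\omega_i+O(t^2)$ almost everywhere on $\{\chi_i\circ f>0\}$. Hence

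$$D\varphi=\alpha+O(t^2),\qquad|\alpha|=1+O(t),\quad\alpha=1+O(\sqrt t),\tag{4}$$

for a complex function $\alpha$. It follows that $\operatorname{Re}\alpha=1+O(t)$, so the symmetric part of $D\varphi-I$ is $O(t)$.

Apply Korn's inequality with $q=2+2/\delta\ge6$. It gives a real $\beta_0=O(\sqrt t)$ with $\|D\varphi-(1+i\beta_0)\|_q=O(t)$. The number $1+i\beta_0$ is within $O(t)$ of the unit circle. We may therefore rotate $Y$, preserving (4), so that $\|D\varphi-I\|_q=O(t)$. Translate $Y$ so that $\varphi$ fixes a point.

By Morrey's inequality, $\varphi-\mathrm{id}$ is Hölder with exponent $1-2/q=1/(1+\delta)$ and constant $O(t)$. In particular it is bounded by $O(t)$. By (4) and convexity it is also $O(\sqrt t)$-Lipschitz. Extend it to the plane with these last two bounds. Then $\varphi$ is a bi-Lipschitz homeomorphism, and $F\circ\varphi=\mathrm{id}-\varphi$. This proves (c), and (a) follows from (4) with $\gamma\circ\varphi=1/\alpha-1$.

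For (b), write $z=\varphi(y)$, $z'=\varphi(y')$ and $z-z'=y-y'+v$. Integrating (4) along $[y,y']$ shows that $\langle v,y-y'\rangle$ and $|v|^2$ are both $O(t|y-y'|^2)$. Since $F(z)-F(z')=-v$, the claim follows. ∎

It remains to estimate $F$. Put $E=t^2+|\gamma|^2$. By (a), almost everywhere on $\Omega$ and for every unit vector $e$,

$$J-1=2\operatorname{Re}\gamma+O(E)=2\langle DF\,e,e\rangle+O(E),\qquad\|E\|_{L^3(\Omega)}=O(t^2).\tag{5}$$

The points $g(x_j)$ with $j>m$ are independent, with density $J$ on $\Omega$. So (5) says that their density measures the stretching of $F$ in every direction.

The region $\Omega$ is unknown, but we can enclose it between known sets. Let $V$ be the closed $C_3t$-neighbourhood of the convex hull of $g(x_1),\dots,g(x_m)$. Let $V^\circ$ be the set of points of depth at least $C_4t$ in $V$. Since $\varphi$ moves points by $O(t)$, we have $Y\cup\Omega\subset V\subset Y+B(0,Ct)$. By convexity, points of $V^\circ$ have depth at least $(C_4-C)t$ in $Y$. Hence

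$$V^\circ\subset\operatorname{int}\Omega\subset V .$$

Choose the origin so that $B(0,\rho)\subset V$.

### 3.2 Averaging over landmarks

For a bounded function $K$ supported in $\Omega$, define

$$\nu(K)=\frac1{N-m}\sum_{j>m}K(g(x_j))-\int K,\qquad\xi(K)=\nu(K)-\int K\,(J-1).$$

The statistic $\nu(K)$ is computed from the data, and $\xi(K)$ is its centred fluctuation.

We locate a point $z\in\Omega$ from its distances to a continuum of landmarks $b$, each distance being corrected by a line integral of the density. Such averaging over rays is familiar from Sobolev's integral representation. Put $\tau=C_5t$ and $e_b=(b-z)/|b-z|$. Call a bounded function $\eta:\mathbf C\to\mathbf C$ a *landmark weight at $z$* if:

- (i) $\int2\langle v,e_b\rangle\,\eta(b)\,db=v$ for every $v\in\mathbf C$;
- (ii) $\int_0^\infty|\eta(z+ue)|\,u\,du\le C$ for every unit vector $e$;
- (iii) for $b$ in the support of $\eta$, both $b$ and the part of $[z,b]$ at distance at least $\tau$ from $z$ lie in $V^\circ$.

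For such a weight define

$$T_\eta G=\int2\langle G(b),e_b\rangle\,\eta(b)\,db,\qquad K_\eta(z+ue)=\frac{\mathbf 1_{u\ge\tau}}u\int_u^\infty\eta(z+ve)\,v\,dv .$$

**Lemma 2.** *If $\eta$ is a landmark weight at $z\in\Omega$, then*

$$F(z)=T_\eta F-\int K_\eta\,(J-1)+O(t^2).$$

*Proof.* Let $b=z+ve$ lie in the support of $\eta$. Use Lemma 1(b) on the initial part of $[z,b]$, of length $\min(v,\tau)$, and use (5) on the rest. For almost every $e$,

$$2\langle F(b)-F(z),e\rangle=O(t^2)+\int_{\min(v,\tau)}^v\big(J-1+O(E)\big)(z+ue)\,du .$$

Multiply by $\eta(b)$ and integrate in polar coordinates. By (i), the left side becomes $T_\eta F-F(z)$. The main term on the right becomes $\int K_\eta(J-1)$. By (ii), the error is at most $Ct^2+C\int_\Omega E(w)|w-z|^{-1}dw$. This is $O(t^2)$ by Hölder's inequality, since $|w-z|^{-1}$ is bounded in $L^{3/2}(\Omega)$. ∎

We use two families of landmarks.

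**Central landmarks.** Fix a smooth probability density $\sigma$ supported in $B(0,\rho/2)$, and set

$$\eta_z(b)=-\tfrac12|b-z|\,\nabla\sigma(b).$$

Integration by parts gives (i), and (ii) is clear. For $b$ in the support, the point $z+a(b-z)$ has depth at least $a\rho/2$ in $V$. This gives (iii) when $C_5$ is large. Integrating by parts again, and using Lemma 1(a) and (5),

$$T_{\eta_z}F=\int\sigma(b)\big[F(b)+DF(b)^T(b-z)\big]db=R(z)-\frac z2\int\sigma\,(J-1)+O(t^2).$$

Here $R(z)=R(0)+i\beta z$, with $R(0)=\int\sigma\,(F+DF^Tb)$ and $\beta=\int\sigma\operatorname{Im}\gamma=O(t)$. Thus $R$ is an infinitesimal rigid motion, which we need not estimate.

Put $K^0_z=-K_{\eta_z}-z\sigma/2$ and $\tilde F(z)=\nu(K_z^0)$. Lemma 2 gives

$$\tilde F(z)=F(z)-R(z)+\xi(K^0_z)+O(t^2)\qquad(z\in\Omega).\tag{6}$$

The kernel $K^0_z$ is defined, and supported in $V^\circ$, for every $z\in V$. For $w=z+ue$ with $u>\tau$, we have $-K_{\eta_z}(w)=(2u)^{-1}\int_u^\infty v^2\nabla\sigma(z+ve)\,dv$. This integral has bounded derivatives in $z$, $u$ and $e$. Therefore

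$$|K_z^0(w)|\le\frac C{\max(\tau,|w-z|)},\qquad|\nabla_zK^0_z(w)|\le\frac C{|w-z|^2}\quad\text{if }|w-z|>\tau.\tag{7}$$

**Landmarks in a wide sector.** To reach the optimal constant we must use almost a half-plane of directions. This is possible away from the sharp turns of $\partial V$.

The boundary of $V$ is $C^1$. Mark $\lceil2\pi/\delta\rceil$ points on it, so that the normal turns by at most $\delta$ between consecutive marks. Given $z\in\Omega$, let $\zeta$ be the nearest mark. Let $\ell$ be the largest of $2\tau,4\tau,8\tau,\dots$ not exceeding $c_1|z-\zeta|$, where $c_1$ is a small constant. If there is none, call $z$ *exceptional* and put $\ell=\tau$. In both cases $|z-\zeta|\le2\ell/c_1$.

Suppose $z$ is not exceptional. Radial projection from $\partial V$ to the unit circle is uniformly bi-Lipschitz. So any two points of $\partial V\cap B(z,2\ell)$ are joined by a boundary arc of length at most $C\ell$, and for small $c_1$ this arc contains no mark. All outer normals on $\partial V\cap B(z,2\ell)$ are then within angle $\delta$ of one unit vector $e_0$.

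A ray from $z$ at angle less than $\pi/2-\delta$ to $-e_0$ has negative inner product with all these normals. It therefore cannot leave $V$ within distance $2\ell$. Let $\Gamma$ be the arc of directions within angle $\pi/2-2\delta$ of $-e_0$. For $e\in\Gamma$ and $u\le\ell$, the point $z+ue$ has depth at least $u\sin\delta$ in $V$.

The matrix $\Sigma=2\int_\Gamma ee^Tde$ has eigenvalues $\pi-4\delta\pm\sin4\delta\ge\pi-8\delta$. Define

$$\eta(z+ue)=\frac2{\ell u}\,\Sigma^{-1}e\qquad(e\in\Gamma,\ \ell/2\le u\le\ell),$$

and $\eta=0$ elsewhere. Then $\int\eta(z+ue)\,u\,du=\Sigma^{-1}e$ for $e\in\Gamma$, which gives (i) and (ii). Condition (iii) holds once $C_5\sin\delta\ge C_4$.

The kernel $K_\eta(z+ue)$ is supported on $e\in\Gamma$, $\tau\le u\le\ell$. There it equals $\Sigma^{-1}e/u$ times a number in $[0,1]$. For every unit vector $v$ we obtain

$$\int\langle K_\eta,v\rangle^2\le\tfrac12\langle\Sigma^{-1}v,v\rangle\log\frac\ell\tau\le\frac{\log(1/t)+C}{2(\pi-8\delta)} .\tag{8}$$

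### 3.3 The correction algorithm

There are four final stages.

1. Among the points $g(x_i)$, $i\le m$, of depth at most $2C_4t$ in $V$, choose a maximal $t^{1+\delta}$-separated set $\mathcal N$.
2. For $z\in\mathcal N$, put $F^*(z)=T_\eta\tilde F-\nu(K_\eta)$, where $\eta$ is the sector weight at $z$. If $z$ is exceptional, put $F^*(z)=\tilde F(z)$ instead.
3. At points of $V$ of depth at most $C_4t$, let $\hat F$ be the value of $F^*$ at the nearest point of $\mathcal N$. Extend $\hat F$ to the interior of $V^\circ$ by averaging its values on $\partial V^\circ$ against harmonic measure.
4. Return $\hat y_i=g(x_i)+\hat F(g(x_i))$ for all $i\le N$.

*Proof of Theorem 3(a).* The set $\mathcal N$ lies in a strip of width $O(t)$ along a curve of bounded length, so $|\mathcal N|\le Ct^{-1-2\delta}$.

Since $\langle R(b)-R(z),e_b\rangle=0$, we have $T_\eta R=R(z)$. Lemma 2 and (6) then give, for $z\in\mathcal N$,

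$$F^*(z)=F(z)-R(z)+\xi(\bar K_z)-\xi(K_\eta)+O(t^2).\tag{9}$$

Here $\bar K_z(w)$ is the result of applying $T_\eta$ to the function $b\mapsto K^0_b(w)$. For exceptional $z$, read $\bar K_z=K^0_z$ and $K_\eta=0$.

All the kernels below are bounded by $C/t$. For a real kernel with this bound, and $1\le x\le C\log N$, Bernstein's inequality and $J=1+O(t)$ give

$$|\xi(K)|\le\|K\|_2\sqrt{\frac{2(1+Ct)\,x}{N-m}}+O(t^3)\tag{10}$$

with probability at least $1-2e^{-x}$.

*The central landmarks contribute $o(\Delta_N)$.* Let $\zeta$ and $\ell$ be the mark and radius attached to $z$, and put $C_6=2+4/c_1$. Split

$$\bar K_z(w)=K^0_\zeta(w)\,\mathbf 1_{|w-\zeta|\ge C_6\ell}+K'_z(w).$$

If $|w-\zeta|\ge C_6\ell$, every segment from $\zeta$ to $B(z,\ell)$ stays at distance at least $|w-\zeta|/2>\tau$ from $w$. Then (i), (ii) and (7) give $|K_z'(w)|\le C\ell/|w-\zeta|^2$. For all other $w$, the first bound of (7) and $|\eta|\le C\ell^{-2}$ give $|K'_z(w)|\le C/\ell$. For exceptional $z$, both estimates follow directly from (7). Hence $\|K_z'\|_2=O(1)$.

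Apply (10) to real and imaginary parts, with $x=2\log N$. With probability tending to 1, all the terms $\xi(K_z')$ are $O(\sqrt{\log N/N})$.

The first term of the splitting has squared norm $O(\log N)$. It depends on $z$ only through $(\zeta,\ell)$, which takes $O(\log N)$ values. Taking $x=2\log\log N$ shows that, with probability tending to 1, all these terms contribute $O(\sqrt{\log N\,\log\log N/N})$. Thus $\max_{\mathcal N}|\xi(\bar K_z)|=o(\Delta_N)$.

*The sectors give the constant.* Apply (8) and (10) to $\langle K_\eta,v\rangle$, with $x=(1+3\delta)\log(1/t)$. Do this for all $z\in\mathcal N$ and all $v$ in a fixed finite set of unit vectors with angular spacing at most $\delta$. The total failure probability is $O(t^\delta)$. Outside that event,

$$\max_{\mathcal N}|\xi(K_\eta)|\le\frac{1+o(1)}{\cos\delta}\sqrt{\frac{1+3\delta}{(\pi-8\delta)(1-\delta)N}}\;\log\frac1t .$$

Since $\log(1/t)=(\frac14+o(1))\log N$, this is at most $(1+\theta/2)\Delta_N$ when $\delta$ is small. By (9),

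$$|F^*-(F-R)|\le(1+\theta/2+o(1))\Delta_N\quad\text{on }\mathcal N.\tag{11}$$

*From the net to all points.* Every point of $\Omega$ of depth at most $C_4t$ in $V$ is within $2t^{1+\delta}$ of $\mathcal N$. By Lemma 1(c), $F-R$ changes by $O(t^2)$ over that distance. So $\hat F$ satisfies the bound (11) at these points, and in particular on $\partial V^\circ$.

By Lemma 1(a), $\bar\partial F=O(t^2)$ on $\Omega$. The Cauchy transform $\pi^{-1}\int_\Omega\bar\partial F(w)(z-w)^{-1}dw$, taken with respect to area, is therefore $O(t^2)$. Subtracting it from $F-R$ leaves a function holomorphic in $\operatorname{int}\Omega$. Harmonic measure on $\partial V^\circ$ is a probability measure which reproduces that function. Hence $\hat F$ satisfies the bound (11) throughout $\Omega$.

Finally, for $z=g(x_i)$ we have $y_i=z+F(z)$ and

$$z+F(z)-R(z)=e^{-i\beta}y_i-R(0)+O(t^2).$$

The map $y\mapsto e^{-i\beta}y-R(0)$ is an isometry, and the theorem follows. ∎

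### 3.4 Examples which force the constant

We return to the examples of Section 2.3, now with $H$ a random polynomial. We first need a bound on a Gaussian series. Its proof is the usual comparison of a log-correlated field with a tree [15], and it uses three standard facts.

- The maximum at depth $h$ of a branching random walk on the $b$-ary tree, with independent centred Gaussian steps of variance $v$, has mean $(1+o(1))h\sqrt{2v\log b}$ [15].
- If one centred Gaussian vector has larger mean-square increments than another, it has the larger expected maximum (Sudakov–Fernique [16]).
- The maximum of centred Gaussian variables with variances at most $v$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2v)}$ (Gaussian concentration [16]).

**Lemma 3.** *Let $\Phi_n(z)=\sum_{k=2}^nG_kz^k/\sqrt k$, where the real and imaginary parts of the $G_k$ are independent standard Gaussians. For each $\theta'>0$, with probability tending to 1, every real-affine map $a:\mathbf C\to\mathbf C$ satisfies*

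$$\sup_{|z|=1}|\Phi_n-a|\ge(1-\theta')\sqrt2\,\log n .$$

*Proof.* Let $X(\phi)=\operatorname{Re}\Phi_n(e^{i\phi})$. For $0<u=|\phi-\phi'|\le1$, keeping only the terms $k>1/u$ and summing by parts gives

$$\mathbf E\big(X(\phi)-X(\phi')\big)^2=2\sum_{k=2}^n\frac{1-\cos ku}k\ge2\log(nu)-C .$$

Fix $0<w\le1$ and an integer $b\ge2$. Consider the angles $w\sum_{j=1}^hu_j(2b)^{-j}$, with digits $0\le u_j<b$. Two angles which first differ in digit $j$ are at least $w(2b)^{-j}/2$ apart. For a suitable $h=\log n/\log(2b)-O_{w,b}(1)$, their mean-square increment is at least $2(h-j+1)\log(2b)$. This is the corresponding increment of the branching random walk with $v=\log(2b)$.

The three facts above now give, with probability tending to 1,

$$\max_{[0,w]}X\ge(1-o(1))\sqrt{2\log b/\log(2b)}\;\log n .$$

The same holds for $-X$.

Let $M=\sup_{|z|=1}|\Phi_n-a|$. Since $\Phi_n$ has no frequencies $\pm1$, the coefficients of $z$ and $\bar z$ in $a$ have modulus at most $M$. The oscillation of $X$ on $[0,w]$ is therefore at most $2M(1+w)$. Take $b$ large and $w$ small. ∎

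We also use Anderson's inequality [17]: a centred Gaussian measure gives no more mass to a translate of a closed symmetric convex set than to the set itself.

*Proof of Theorem 3(b).* Choose $\delta>0$ with $1-4\delta>(1-\theta)\sqrt{1+\delta}$, and let $n=\lfloor N^{1/4-\delta}\rfloor$. For $\mathbf c=(c_2,\dots,c_n)\in\mathbf C^{n-1}=\mathbf R^{2n-2}$, put

$$F_{\mathbf c}(z)=\sum_{k=2}^n\frac{c_kz^k}{\sqrt{2Nk}},\qquad H_{\mathbf c}=F_{\mathbf c}' .$$

Orthogonality of the monomials gives $\int H_{\mathbf c}\,dA=0$ and $\int(2\operatorname{Re}H_{\mathbf c})^2dA=|\mathbf c|^2/N$. Define a norm and a ball by

$$\|\mathbf c\|=\max\Big(\frac{|\mathbf c|}{\sqrt n},\ \frac{\sqrt N}n\sup_{\mathbf D}|H_{\mathbf c}|\Big),\qquad\mathcal K=\{\mathbf c:\|\mathbf c\|\le\log N\}.$$

By the Cauchy–Schwarz inequality, $\|\mathbf c\|\le|\mathbf c|$.

A polynomial $H$ of degree at most $n$ satisfies $\sup_{\mathbf D}|H'|\le n\sup_{\mathbf D}|H|$. Uniformly on $\mathcal K$ we therefore have $\sup|H_{\mathbf c}|=o(N^{-1/4})$ and $\sup|H'_{\mathbf c}|=o(1)$. So each $\mathbf c\in\mathcal K$ gives a pair in $\mathcal C(2,2)$, with

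$$\sqrt\pi\,y_i=x_i+F_{\mathbf c}(x_i)+o(N^{-1/2}),\qquad\sup_{\mathbf D}|F_{\mathbf c}|=o(N^{-1/4}).\tag{12}$$

The same polynomial inequality shows that $\sup|H|$ is at most twice the maximum of $|H|$ over $8n$ equally spaced points of the circle. Hence a standard Gaussian vector $\mathbf G$ has $\|\mathbf G\|=O(\sqrt{\log N})$ with probability tending to 1.

Give $\mathbf c$ the law of $\mathbf G/\sqrt\delta$ conditioned on $\mathcal K$. Say that a method *succeeds* if some affine map brings its error to at most $(1-\theta)\Delta_N$. It suffices to show that the probability of success, averaged over $\mathbf c$, tends to 0. We may condition on any randomness internal to the method.

*The posterior is nearly Gaussian.* Uniformly on $\mathcal K$,

$$N\log Z_{H_{\mathbf c}}=\tfrac12|\mathbf c|^2+O\big(|\mathbf c|^2\sup|H_{\mathbf c}|\big)=\tfrac12|\mathbf c|^2+o(1),$$

because $n^2\log^3N/\sqrt N\to0$. For every data set, the likelihood is thus

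$$\exp\big(\langle\mathbf c,\mathbf T\rangle-\tfrac12|\mathbf c|^2+o(1)\big),\qquad T_k=\sqrt{2k/N}\,\sum_i\bar x_i^{\,k-1}.$$

We check that $\mathbf T$ is usually well inside $\mathcal K$. The density of the data is $1+2\operatorname{Re}H_{\mathbf c}+o(N^{-1/2})$, and $\langle\mathbf v,\mathbf T\rangle=\sum_i2\operatorname{Re}H_{\mathbf v}(x_i)$ for every $\mathbf v$. Given $\mathbf c$, it follows that

$$|\mathbf E\mathbf T-\mathbf c|=o(1),\qquad\mathbf E|\mathbf T-\mathbf E\mathbf T|^2=O(n).$$

Moreover $H_{\mathbf T}(z)$ is the average over $i$ of $\sum_kk(z\bar x_i)^{k-1}$. These variables are bounded by $n^2$ and have variance $O(n^2)$. Bernstein's inequality at $8n$ points of the circle gives $\sup|H_{\mathbf T-\mathbf E\mathbf T}|=O(n\sqrt{\log N/N})$ with probability tending to 1. Altogether, $\|\mathbf T\|\le\frac12\log N$ with probability tending to 1 under the joint law.

Fix data for which this holds and which are $N^{-1/4}$-dense in $\mathbf D$. The latter event also has probability tending to 1. The vector

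$$\frac{\mathbf T}{1+\delta}+\frac{\mathbf G}{\sqrt{1+\delta}}\tag{13}$$

lies in $\mathcal K$ with probability $1-o(1)$. On $\mathcal K$, the posterior density is proportional to the density of (13), up to a factor $e^{o(1)}$. So the two laws are at total variation distance $o(1)$, uniformly over these data.

*Success confines $\mathbf c$ to a convex set.* Define a seminorm on $\mathbf C^N$ by

$$|u|_*=\inf_a\max_i|u_i-a(x_i)|,$$

where $a$ ranges over real-affine maps. Suppose the output $(\hat y_i)$ succeeds for at least one parameter in $\mathcal K$, with affine map $S_0$. Put $v_i=\sqrt\pi\,S_0\hat y_i$. By (12), $v_i=x_i+o(N^{-1/4})$. The $v_i$ are thus not collinear, so $S_0$ is invertible.

For every parameter $\mathbf c\in\mathcal K$ for which the output succeeds, there is then an affine map $a$ with

$$\max_i|v_i+a(v_i)-x_i-F_{\mathbf c}(x_i)|\le(1-\theta+o(1))\sqrt\pi\,\Delta_N .$$

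Since the $x_i$ are dense, the coefficients of $a$ are $o(N^{-1/4})$. Hence $a(v_i)=a(x_i)+o(N^{-1/2})$, and

$$\big|\big(F_{\mathbf c}(x_i)-v_i+x_i\big)_i\big|_*\le(1-\theta+o(1))\sqrt\pi\,\Delta_N .$$

The vector $(F_{\mathbf c}(x_i))_i$ is linear in $\mathbf c$. By (13) and Anderson's inequality, the posterior probability of success is at most

$$o(1)+\mathbf P\Big(\big|(F_{\mathbf G}(x_i))_i\big|_*\le(1-\theta+o(1))\sqrt{1+\delta}\,\sqrt\pi\,\Delta_N\Big).\tag{14}$$

*This probability is small.* Suppose $\mathbf G\in\mathcal K$, and let $a$ be an affine map within $O(\Delta_N)$ of $F_{\mathbf G}$ at every $x_i$. Its coefficients are $o(N^{-1/4})$, so $F_{\mathbf G}-a$ has Lipschitz constant $o(N^{-1/4})$. The supremum of $|F_{\mathbf G}-a|$ on the circle therefore exceeds its maximum over the $x_i$ by at most $o(N^{-1/2})$.

Now $F_{\mathbf G}=\Phi_n/\sqrt{2N}$. By Lemma 3, with probability tending to 1 that supremum is at least

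$$(1-o(1))\frac{\log n}{\sqrt N}=(1-4\delta-o(1))\sqrt\pi\,\Delta_N .$$

By the choice of $\delta$, (14) tends to 0. ∎

## 4 Conclusion

For uniformly sampled convex planar regions under $C^2$ conformal embeddings, two natural measures of error behave very differently. The worst distance ratio, which is the criterion of [5], converges at the minimax rate $(\log N/N)^{1/4}$, and a small change to C-Isomap attains it. The worst coordinate error has minimax size $(1+o(1))\log N/(4\sqrt{\pi N})$ for unit area. The constant depends on neither the ambient dimension nor the bound $L$.

We make no optimality claim for $d\ne2$, and we have not treated observation noise. Theorem 3 is asymptotic, and its lower-order terms decay slowly. Whether the correction helps at the sample sizes used in practice remains to be tested.

## References

[1] Tenenbaum, J.B., de Silva, V. & Langford, J.C. (2000) A global geometric framework for nonlinear dimensionality reduction. *Science* **290**: 2319–2323.

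[2] Bernstein, M., de Silva, V., Langford, J.C. & Tenenbaum, J.B. (2000) Graph approximations to geodesics on embedded manifolds. Preprint.

[3] Arias-Castro, E. & Chau, P.A. (2020) Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[4] Aamari, E., Berenfeld, C. & Levrard, C. (2022) Optimal reach estimation and metric learning. arXiv:2207.06074.

[5] de Silva, V. & Tenenbaum, J.B. (2003) Global versus local methods in nonlinear dimensionality reduction. In *Advances in Neural Information Processing Systems 15*. MIT Press.

[6] Berry, T. & Sauer, T. (2014) Local kernels and the geometric structure of data. arXiv:1407.1426.

[7] Taupin, J. (2026) Estimation of conformal metrics. arXiv:2602.16466.

[8] Anderes, E.B. & Stein, M.L. (2008) Estimating deformations of isotropic Gaussian random fields on the plane. *Annals of Statistics* **36**: 719–741.

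[9] Anderes, E. & Chatterjee, S. (2007) Consistent estimates of deformed isotropic Gaussian random fields on the plane. arXiv:0710.0379.

[10] Arias-Castro, E., Channarond, A., Pelletier, B. & Verzelen, N. (2018) On the estimation of latent distances using graph distances. arXiv:1804.10611.

[11] Arias-Castro, E., Javanmard, A. & Pelletier, B. (2020) Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research* **21**.

[12] Duren, P.L. (1983) *Univalent Functions.* Springer, New York.

[13] van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge University Press.

[14] Diening, L., Růžička, M. & Schumacher, K. (2010) A decomposition technique for John domains. *Annales Academiae Scientiarum Fennicae Mathematica* **35**: 87–114.

[15] Zeitouni, O. (2016) Branching random walks and Gaussian fields. In *Probability and Statistical Physics in St. Petersburg*, Proceedings of Symposia in Pure Mathematics **91**. American Mathematical Society.

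[16] Boucheron, S., Lugosi, G. & Massart, P. (2013) *Concentration Inequalities.* Oxford University Press.

[17] Anderson, T.W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**: 170–176.
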